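\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\CC{\mathcal{C}}
\def\one{\mathbf{1}}
\def\nn{\mathbf{n}}
\def\ag{\operatorname{ag}}
\def\nA{\mathsf{A}}\def\nC{\mathsf{C}}\def\nG{\mathsf{G}}\def\nT{\mathsf{T}}
\begin{document}

\title{A determination of the binary maximum likelihood trees that can coexist in one 4-states alignment under Jukes--Cantor and molecular clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Jukes--Cantor model with molecular clock on all the subsets of a set of aligned species at once. Choose a rooted binary tree on every subset of at least three species. We show that some alignment makes each chosen tree the unique maximum likelihood tree of its subset if and only if the chosen triplets satisfy an acyclicity condition. Thus the maximum likelihood triplets impose no constraint on the topologies of the larger trees, and these impose none on each other. Without the clock, every choice of unrooted binary trees on the subsets of at least four species occurs. Our alignments are small perturbations of the distribution of a star tree, and we do not bound their length. A local expansion reduces the proof to linear algebra, whose main step is done by hand modulo $3$.
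\end{abstract}

\section{Triplets and larger trees of one alignment under the Jukes--Cantor model}

An alignment of a set $X$ of $n$ species contains an alignment of every subset $S\subset X$. Maximum likelihood (ML) therefore produces a family of trees, one for each subset. Methods that assemble a large tree from small ones rely on some coherence within this family. In this paper we determine how much coherence is guaranteed.

Let $\Omega=\{\nA,\nC,\nG,\nT\}$. A column of the alignment is a pattern $\chi\in\Omega^X$. The {\sl observed data} are the normalized frequencies $f(\chi)$. We allow $f$ to be any probability distribution on $\Omega^X$; the rational ones are those that come from alignments. The data of a subset $S$ are the marginal $f_S$.

In the Jukes--Cantor model the state of the root is uniform, and an edge of length $t$ carries the transition matrix
\[
P(t)=e^{-t}\,\mathrm{Id}+(1-e^{-t})J/4,
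\]
where $J$ is the $4\times4$ matrix of ones. Under the {\sl molecular clock} the leaves have height $0$, heights increase towards the root, and the length of an edge is the difference of the heights of its ends. A tree on $S$ with its lengths defines a distribution $p$ on $\Omega^S$, and the log-likelihood is
\[
h_f(p)=\sum_{\chi\in\Omega^S}f_S(\chi)\ln p(\chi).
\]

The case $|S|=3$ is the model of Chor, Hendy and Snir \cite{CHS}. They reduced its likelihood equations to a polynomial of degree $11$ and proposed the resulting ML triplets as input for supertree methods. Alonso and \'Alvarez \cite{AA} obtained uniqueness of the maximum for a fixed triplet topology, and its analytic dependence on the data, in a polyhedral region of data. Both papers consider one triplet at a time.

The closest work on several subsets that we know is that of Fischer \cite{Fi}, without a clock. She constructed examples for parsimony on five and six species and transferred them to likelihood by a theorem of Tuffley and Steel \cite{TS}. They show that an ML tree may have no nontrivial ML subtree, and that compatible ML quartets need not assemble to the ML tree \cite[Corollaries 3.9 and 3.10]{Fi}. They leave open which families of trees can occur. The idea of listing all simultaneous outcomes on all subsets comes from Saari's dictionary of voting paradoxes \cite{Sa}, which Haunsperger \cite{Ha} carried over to rank tests.

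We give the complete list of binary outcomes for the Jukes--Cantor clock model, for every $n$ (Theorem \ref{main}). There is just one constraint: some ordering of the pairs of species must make the cherry of each triplet its first pair. The trees on four or more species are arbitrary. We also prove the following.
\begin{itemize}
\item For $n\geq5$ and any rooted binary trees $T,T'$, all proper subalignments can fit one clock tree of topology $T$ exactly while the ML tree of the whole alignment is $T'$ (Corollary \ref{exact}).
\item Without the clock there is no constraint at all (Corollary \ref{noclock}).
\item With two states instead of four, the clock theorem is false (Remark \ref{two}).
\end{itemize}

\noindent{\bf Remark.} We maximize $h_f$ over the closure of the set of distributions of all clock trees on $S$. Hence all topologies compete, and zero and infinite lengths are allowed. We say that a rooted binary tree $T$ is {\sl the ML tree of $S$} if the maximum is attained at a single distribution, and this distribution comes from $T$ with positive finite lengths. The marginals on pairs give the distances between leaves, so this distribution determines $T$ and its lengths. Our data need not lie in the region of \cite{AA}, and we prove the uniqueness that we need directly.

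\section{Realization of a prescribed family of ML trees}

Our question is the following: {\it given a rooted binary tree $T_S$ on every $S\subset X$ with $|S|\geq3$, is there one alignment for which every $T_S$ is the ML tree of $S$?}

Solving the likelihood equations is out of reach. We work instead near a star tree, where all topologies meet and the likelihood is almost quadratic.

Fix $S$ with $k=|S|\geq3$. We name a split $A|B$ of $S$ by either of its sides, and call it {\sl trivial} if one side is a single leaf. Let $E$ be the real vector space with one basis vector $e_A$ for each split. Write $e_i=e_{\{i\}}$ and $r=\sum_ie_i$. The lengths of a tree form a vector of $E$, once the two edges at the root are merged.

For a rooted binary tree $T$, let $\CC_T\subset E$ be the cone of the vectors obtained from real heights of the interior nodes, possibly negative, that increase weakly towards the root. Let $\CC_T^\circ$ be the part where they increase strictly, and let $\CC=\bigcup_T\CC_T$. Every $\CC_T$ contains the line $\RR r$, and the vectors of $\CC$ are nonnegative on nontrivial splits. The distance between two leaves is twice the height of their last common ancestor. Hence $\CC_T^\circ$ meets no other $\CC_{T'}$, and it is open in $\CC$. The clock trees close to the star $tr$, $t>0$, are the vectors $tr+c$ with $c\in\CC$ small.

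We parametrize the star by $\theta=(1+3e^{-t})/(1-e^{-t})>1$, so that large $\theta$ means short edges. Let $n_a(A)$ be the number of leaves of $A$ with state $a$ in $\chi$. The distribution of the star is
\[
p_\theta(\chi)=\frac{Z_S(\chi)}{4(\theta+3)^k},\qquad\text{where}\quad Z_A(\chi)=\sum_{a\in\Omega}\theta^{\,n_a(A)}.
\]
Since $P'=J/4-P$, the derivative of the distribution in the direction of $A|B$ is $p_A\otimes p_B-p_\theta$, where $p_A,p_B$ are the marginals of $p_\theta$. The derivative of its logarithm is therefore
\begin{equation}\label{score}
s_A=\frac{Z_AZ_B}{4Z_S}-1 .
\end{equation}
Put $s_c=\sum_Ac_As_A$ for $c\in E$, and $\langle\delta,s\rangle=\sum_\chi\delta(\chi)s(\chi)$. The {\sl score} of a function $\delta$ on $\Omega^S$ is the linear form $\sigma_\theta(\delta):c\mapsto\langle\delta,s_c\rangle$. We have $\sigma_\theta(p_\theta)=0$. The Fisher form is $I(c,c')=\langle p_\theta,s_cs_{c'}\rangle$, and it satisfies
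\begin{equation}\label{fisher}
I(e_A,c)=\langle p_A\otimes p_B,s_c\rangle .
\end{equation}

The form $I$ is positive definite. Indeed, suppose that $\sum c_A(p_A\otimes p_B-p_\theta)=0$, and apply $P(t)^{-1}$ at each leaf. Then $p_A\otimes p_B$ becomes uniform on the patterns that are constant on $A$ and on $B$, and $p_\theta$ becomes uniform on the constant patterns. Evaluating at the pattern equal to $\nA$ on $A$ and to $\nC$ on $B$ gives $c_A=0$.

We say that a linear form $y$ on $E$ {\sl selects} $T$ (at $\theta$) if all the maximizers on $\CC$ of
\[
Q_y(c)=y(c)-\tfrac12I(c,c)
\]
lie in $\CC_T^\circ$. This property is preserved if we multiply $y$ by a positive number or add to it a multiple of $I(r,\cdot)$. It is an open condition on $y$, because $I$ is definite and $\CC_T^\circ$ is open in $\CC$.

Our analytic tool is a deterministic version of the classical approximation by cones of Chernoff \cite{Ch}; see also \cite{SL}.

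\begin{lemma}\label{local}
Suppose that, as $\epsilon\to0$, we have distributions $g_\epsilon\to p_\theta$ on $\Omega^S$, numbers $\theta_\epsilon\to\theta$ and positive numbers $\eta_\epsilon\to0$. Assume that $\sigma_{\theta_\epsilon}(g_\epsilon)/\eta_\epsilon$ stays in a compact set of forms that select $T$ at $\theta$. Then, for small $\epsilon$, $T$ is the ML tree for all data in a neighbourhood of $g_\epsilon$, and its lengths are analytic functions of the data there.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $\sigma_{\theta_\epsilon}(g_\epsilon)/\eta_\epsilon\to y$. By Gibbs' inequality and compactness, the maximizing distributions tend to $p_\theta$. So their distances between leaves tend to those of the star. Hence every maximizer has the form $t_\epsilon r+c_\epsilon$, where $t_\epsilon$ corresponds to $\theta_\epsilon$, $c_\epsilon\in\CC$ and $c_\epsilon\to0$.

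On each of the finitely many cones, the log-likelihood of $t_\epsilon r+c$ is analytic for small $c$, and its Hessian tends to $-I$ as $(\epsilon,c)\to0$. Its excess over the value at $c=0$ is thus
\[
\eta_\epsilon\,y(c)-\tfrac12I(c,c)+o(\eta_\epsilon|c|+|c|^2).
\]
This is nonnegative at $c_\epsilon$, so $c_\epsilon=O(\eta_\epsilon)$. Comparing $c_\epsilon$ with $\eta_\epsilon c$ for fixed $c\in\CC$, we see that every limit point of $c_\epsilon/\eta_\epsilon$ maximizes $Q_y$. Therefore $c_\epsilon\in\CC_T^\circ$ for small $\epsilon$. The maximizer is unique, since the log-likelihood is strictly concave on the intersection of $\CC_T$ with a small fixed ball.

The same argument applies if $g_\epsilon$ is moved by at most $\eta_\epsilon^2$, which gives the neighbourhood. Analyticity follows from the implicit function theorem.
\end{proof}

\subsection{Description of the admissible families}

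Let $\ag_{ij}$ be the frequency of the columns in which species $i$ and $j$ agree. The following elementary fact gives a necessary condition; compare \cite{Ya} for two states.

\begin{lemma}\label{trip}
If the triplet $ij|l$ is the ML tree of $\{i,j,l\}$, then $\ag_{ij}>\ag_{il}$ and $\ag_{ij}>\ag_{jl}$.
\end{lemma}

\begin{proof}
Let the ML tree be $12|3$. As in \cite{CHS,AA}, let $f_i$ be the frequency of the columns in which only leaf $i$ differs, and let ${\sf a}_i$ be the probability of such a pattern. We have ${\sf a}_3>{\sf a}_1={\sf a}_2>0$. Exchanging leaves $2$ and $3$ in the tree multiplies the likelihood by $({\sf a}_3/{\sf a}_2)^{f_2-f_3}$. Uniqueness of the maximum gives $\ag_{12}-\ag_{13}=f_3-f_2>0$. The other inequality is symmetric.
\end{proof}

\begin{definition}\label{adm}
A family $(T_S)_{|S|\geq3}$ of rooted binary trees is {\em admissible} if there are real numbers $x_{ij}$, one for each pair of species, such that $x_{ij}>x_{il}$ and $x_{ij}>x_{jl}$ whenever $T_{\{i,j,l\}}=ij|l$.
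\end{definition}

Equivalently, the directed graph on the pairs with arrows $ij\to il$ and $ij\to jl$ for each triplet $ij|l$ has no cycle. This graph appears in the work of Poormohammadi, Eslahchi and Tusserkani \cite{PET}. The triplets of any rooted binary tree satisfy the condition, whereas $12|3$, $13|4$, $14|2$ violate it.

\subsection{Study of the scores near a star and construction of the alignment}

\begin{theorem}\label{main}
Let $n\geq3$, and let $T_S$ be a rooted binary tree on $S$ for every $S\subset X$ with $|S|\geq3$. Under the Jukes--Cantor model with molecular clock, there is an alignment for which every $T_S$ is the ML tree of $S$ if and only if the family is admissible.

In that case the family is realized on a nonempty open set of data, on which all the ML lengths are analytic. This set can be chosen so that the proportion of constant columns is as close to $1$ as desired.
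\end{theorem}

\noindent{\bf Proof.} Necessity is Lemma \ref{trip}. For sufficiency we modify the data one subset at a time.

Call a function $\delta$ on $\Omega^S$ {\sl hidden} if summing it over any one coordinate gives zero. These are the interactions of highest order in the analysis of variance. For example, $\bigotimes_{i\in S}\varphi_i$ is hidden if each $\varphi_i:\Omega\to\RR$ has sum zero. We extend $\delta$ to a larger set of species by taking its product with the uniform distribution on the new coordinates, and write $\tilde\delta$ for the extension. If $\delta$ is hidden, then
\begin{equation}\label{invisible}
\text{the marginal of $\tilde\delta$ on a set $R$ is zero unless $R\supset S$.}
\end{equation}

We will use the behaviour of the scores for large $\theta$. Put $w_a=\theta^{n_a(S)}/Z_S$. From \eqref{score},
\begin{equation}\label{weights}
s_A+1=\frac14\sum_{a,b}w_b\,\theta^{\,n_a(A)-n_b(A)},\qquad
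s_i-s_j=\gamma\,(w_{\chi_j}-w_{\chi_i}),
\end{equation}
where $\gamma=(\theta+3)(\theta-1)/(4\theta)$. As $\theta\to\infty$, the weights $w_a$ become uniform on the most frequent nucleotides of $\chi$. Let $\pi_A(\chi)$ be the probability that all the leaves of $A$ carry the most frequent nucleotide, ties being broken uniformly at random. Then
\begin{equation}\label{limit}
\theta^{-|A|}s_A\longrightarrow\tfrac14\big(\one[\chi\text{ is constant on }A]-\pi_A\big).
\end{equation}
In particular $\theta^{-|A|}\langle\delta,s_A\rangle\to-\frac14\langle\delta,\pi_A\rangle$ for hidden $\delta$.

\medskip
\noindent{\sc The first step of the proof} deals with $k\geq5$. We show that hidden functions alone can select any tree. Let
\[
K=\{c\in E:\ \langle\delta,s_c\rangle=0\text{ for all hidden }\delta\},\qquad
L=\{\sigma_\theta(\delta)+\lambda I(r,\cdot):\ \delta\text{ hidden},\ \lambda\in\RR\}.
\]
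The space $K$ is invariant under the permutations of $S$. The annihilator of $L$ is $L^\perp=\{c\in K:I(r,c)=0\}$.

\medskip
\noindent{\bf CLAIM.} {\it Let $k\geq5$, let $\theta$ be large, and let $T$ be a rooted binary tree on $S$. If $c\in L^\perp$ and $c_A\geq0$ for every split that is not in $T$, then $c=0$.}
\medskip

The claim rests on three computations, which are carried out in the Appendix.

\begin{lemma}\label{three}
Let $k\geq5$. The following hold for all large $\theta$.
\begin{itemize}
\item[{\rm(i)}] If $c\in K$ and $2\leq j\leq k/2$, there are numbers $\kappa_j$ and $b_1,\dots,b_k$, with $\sum b_i=0$, such that $c_A=\kappa_j+\sum_{i\in A}b_i$ whenever $|A|=j$.
\item[{\rm(ii)}] Some form in $L$ is invariant under the permutations of $S$, vanishes on the trivial splits, and is positive on all the others.
\item[{\rm(iii)}] $e_i-e_{i'}\notin K$ for $i\neq i'$.
\end{itemize}
\end{lemma}

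\begin{proof}[Proof of the Claim]
Fix $j$ with $2\leq j\leq k/2$, apply (i), and number the leaves so that $b_1\leq\dots\leq b_k$. The splits $A=\{1,\dots,j\}$ and $A'=\{1,\dots,j-1,j+1\}$ are incompatible, so one of them is not in $T$. As $c_A\leq c_{A'}$, we get $c_{A'}\geq0$.

If $b=0$, this says that $\kappa_j\geq0$. Suppose that $b\neq0$. Then $j<k/2$, because for $j=k/2$ the equality of $c$ on complementary sets forces $b=0$. Summation by parts gives
\[
\sum_{i\in A'}b_i=\sum_{u=1}^{k-1}(b_{u+1}-b_u)\Big(\frac{ju}{k}-|A'\cap\{1,\dots,u\}|\Big).
\]
The cardinality on the right is $u$, $j-1$ or $j$ according as $u<j$, $u=j$ or $u>j$. It always exceeds $ju/k$; for $u=j$ use $k(j-1)\geq(2j+1)(j-1)>j^2$. So the sum is negative, and $\kappa_j>0$.

Thus, for each $j$, either $\kappa_j>0$ or $c$ vanishes on the splits of size $j$. Now $\kappa_j$ is the mean of $c$ over those splits, so (ii) shows that a combination of the $\kappa_j$ with positive coefficients is zero. Hence $c$ is supported on the trivial splits.

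The condition $I(r,c)=0$ now reads $\sum_ic_i=0$. If $c\neq0$, then $c_i\neq c_{i'}$ for some $i,i'$. Subtracting from $c$ its image under the transposition $(i\,i')$ contradicts (iii).
\end{proof}

\begin{proposition}\label{five}
Let $k\geq5$ and let $\theta$ be large. For every rooted binary tree $T$ on $S$ there is a hidden $\delta$ whose score selects $T$.
\end{proposition}

\begin{proof}
Let $N$ be the cone of the forms that vanish on the splits of $T$ and are nonnegative on the others. By the Claim, the polyhedral cone $L+N$ has dual cone $\{0\}$. Hence it contains every linear form.

Choose $c^0\in\CC_T^\circ$ and write $I(c^0,\cdot)=y+y'$ with $y\in L$ and $y'\in N$. All trivial splits belong to $T$, so $y'\geq0$ on $\CC$. Also $y'(c^0)=0$. For $c\in\CC$ we get
\[
Q_y(c)\leq\tfrac12I(c^0,c^0)-\tfrac12I(c-c^0,c-c^0),
\]
with equality at $c^0$. So $c^0$ is the only maximizer, and $y$ selects $T$. We may drop from $y$ its multiple of $I(r,\cdot)$.
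\end{proof}

\noindent{\sc The second step of the proof} deals with $k=4$. There are three {\sl forks}, such as $((1,2),(3,4))$, and twelve {\sl combs}, such as $(((1,2),3),4)$, whose {\sl outgroup} is $4$. The hidden functions used below give the same score to the four trivial splits, so they cannot choose the outgroup. We will choose it by moving $\theta$, after preparing the data of the pairs and triples suitably.

For this purpose let $D_{ij}$ be the function on $\Omega^{\{i,j\}}$ equal to $3/16$ when the two states agree and to $-1/16$ otherwise. For a triple $R$, let $D_R$ be equal to $6/64$, $-2/64$ or $2/64$ on the patterns with one, two or three different states. These functions are hidden.

\begin{lemma}\label{four}
Let $S=\{1,2,3,4\}$.
\begin{itemize}
\item[{\rm(i)}] There is a fixed four-dimensional space of hidden functions that, for all large $\theta$, is mapped by $\sigma_\theta$ bijectively onto the forms with $y(e_1)=\dots=y(e_4)$.
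\item[{\rm(ii)}] Let $d\in\RR^4$ have sum zero and a strict maximum at $l$. Let $T$ be a fork, or a comb with outgroup $l$. For all large $\theta$, some form with $y(e_i)=d_i$ for every $i$ selects $T$.
\item[{\rm(iii)}] Put $\alpha(\theta)=\langle\tilde D_{23},s_1-s_2\rangle$ and $\beta(\theta)=\langle\tilde D_{234},s_1-s_2\rangle$. For $\theta>3$ we have $\beta<0$, and $\rho=\alpha/\beta$ has nonzero derivative.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (iii) are computed in the Appendix. We prove (ii).

Let $T$ be the fork with split $A$. Take $c^0=e_A+\lambda r\in\CC_T^\circ$, with $\lambda$ such that $I(c^0,r)=0$. The form $I(c^0,\cdot)$ selects $T$, and by symmetry it vanishes on the trivial splits. A large multiple of it still selects $T$ after its values on the trivial splits are changed to the $d_i$.

Now let $T$ be a comb. Every $c\in\CC$ can be written
\[
c=\lambda r+\mu e_i+\nu(e_A+v),\qquad\mu,\nu\geq0,
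\]
where $A$ is a nontrivial split and $v$ is supported on the trivial splits, with entries in $[-1,1]$. For the comb $(((1,2),3),4)$ we have $i=4$, $A=\{1,2\}$ and $v=e_3+e_4$, and its open cone is given by $\mu,\nu>0$. Each pair $(i,A)$ corresponds to one comb. For a fork we have $\mu=0$.

As $\theta\to\infty$, $p_A\otimes p_B$ tends to the uniform distribution on the $16$ patterns constant on $A$ and on $B$. So \eqref{fisher} and \eqref{limit} give, for nontrivial $A$,
\[
I(e_i,e_j)/\theta\to\tfrac3{16}\one[i=j],\qquad I(e_A,e_i)=O(\theta),\qquad I(e_A,e_A)/\theta^2\to\tfrac3{32}.
\]
Take $y(e_i)=\theta^{1/2}d_i$. Let $y(e_A)=\theta$ on the nontrivial split of $T$ and $y(e_A)=-\theta$ on the other two. Put $(\lambda',\mu',\nu')=(\theta^{1/2}\lambda,\theta^{1/2}\mu,\theta\nu)$. In these variables the coefficients of $Q_y$ converge, uniformly in $v$, to those of
\[
\mu'd_i-\tfrac3{32}\,|\lambda'r+\mu'e_i|^2\ \pm\nu'-\tfrac3{64}\nu'^2 ,
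\]
where $|\cdot|$ is the Euclidean norm. The quadratic part is negative definite, so the maximizers stay bounded and accumulate only at maximizers of the limit.

Maximizing in $\lambda'$ turns the first two terms into $\mu'd_i-\frac9{128}\mu'^2$. Since $d_l>0$ is the strict maximum of $d$, the limit is maximal only for $i=l$, the sign $+$, and $\mu',\nu'>0$. Hence $\theta^{-1/2}y$ selects $T$ for large $\theta$.
\end{proof}

\noindent{\sc The last step of the proof} is the construction of the data. Take numbers $x_{ij}$ as in Definition \ref{adm}. For a triple $R$, let $x_R$ be the sum of the $x_{ij}$ over its three pairs. After a small perturbation we may assume that the $x_R$ are all different.

For each set $S$ of four species, let $l=l(S)$ be the outgroup of $T_S$ if it is a comb, and any leaf otherwise. Put
\[
d^S_i=-(x_{S\setminus i}-x_{S\setminus l})^2+\text{const},
\]
with the constant chosen to make the sum zero. This vector has a strict maximum at $l$. Fix $\theta>3$ large enough for Proposition \ref{five} with $5\leq k\leq n$, and for Lemma \ref{four} with all the $d^S$. Let $y^S$ be the form given by Lemma \ref{four}(ii) for $d^S$ and $T_S$.

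\smallskip
{\it Sets of three species.} With $p_\theta$ the distribution of the star on $X$, and $\epsilon>0$, put
\[
f^{(3)}=p_\theta+\epsilon\sum_{\{i,j\}}x_{ij}\tilde D_{ij}+\sum_{|R|=3}\big(-\epsilon\rho(\theta)x_R+\epsilon^2x_R^2\big)\tilde D_R .
\]
On a triple $S=\{1,2,3\}$, the score of $f^{(3)}_S$ divided by $\epsilon$ tends to a form $y$. By symmetry $y(e_i)=\kappa\,x_{S\setminus i}+\text{const}$, where $\kappa=\langle\tilde D_{12},s_3-s_1\rangle$. By \eqref{weights}, $s_3-s_1$ is positive on the patterns $aab$, negative on the patterns $baa$, and zero on the rest. So $\kappa>0$.

Subtract from $y$ a multiple of $I(r,\cdot)$ so that $y(r)=0$. The three cones are $\RR r+\RR_{\geq0}e_i$. The maximum of $Q_y$ on the $i$-th one is $\max(y(e_i),0)^2$ times a positive number independent of $i$. Hence $y$ selects the triplet whose cherry has the largest $x_{ij}$, which is $T_S$.

\smallskip
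{\it Sets of four species.} For each such $S$, Lemma \ref{four}(iii) gives $\theta_S=\theta+O(\epsilon)$ with
\[
\rho(\theta_S)=\rho(\theta)-2\epsilon\,x_{S\setminus l}.
\]
The score $\sigma_{\theta_S}(f^{(3)}_S)$ is $O(\epsilon)$. By symmetry its value on $e_i$ is, up to a term independent of $i$,
\[
\alpha(\theta_S)\,\epsilon\,x_{S\setminus i}+\beta(\theta_S)\big(-\epsilon\rho(\theta)x_{S\setminus i}+\epsilon^2x_{S\setminus i}^2\big)
=\beta(\theta_S)\,\epsilon^2\big(x_{S\setminus i}^2-2x_{S\setminus l}\,x_{S\setminus i}\big).
\]
Up to another such term this equals $\eta_Sd_i^S$, where $\eta_S=|\beta(\theta_S)|\epsilon^2$. Apply Lemma \ref{four}(i) at $\theta_S$; the inverse of that bijection is bounded near $\theta$. We obtain a hidden $\delta_S=O(\epsilon)$ such that
\[
\sigma_{\theta_S}\big(f^{(3)}_S+\delta_S\big)=\eta_S\,y^S .
\]
Put $f^{(4)}=f^{(3)}+\sum_{|S|=4}\tilde\delta_S$. By \eqref{invisible}, its marginal on $S$ is $f^{(3)}_S+\delta_S$, and the marginals on triples have not changed.

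\smallskip
{\it Larger sets.} Let $5\leq k\leq n$, and suppose that $f^{(k-1)}=p_\theta+O(\epsilon)$ has been defined. For $|S|=k$, let $\delta_S$ be given by Proposition \ref{five} for $T_S$. Put
\[
f^{(k)}=f^{(k-1)}+M_k\,\epsilon\sum_{|S|=k}\tilde\delta_S .
\]
By \eqref{invisible} the marginals on smaller sets do not change, and
\[
\sigma_\theta(f^{(k)}_S)/(M_k\epsilon)=\sigma_\theta(\delta_S)+O(1/M_k)
\]
uniformly for small $\epsilon$. We fix $M_k$ so large that, for every $S$, this stays in a closed ball of forms that select $T_S$.

\smallskip
The final function $f=f^{(n)}=p_\theta+O(\epsilon)$ has total mass $1$ and is positive for small $\epsilon$. Each marginal $f_S$ satisfies the hypotheses of Lemma \ref{local} for $T_S$. Hence, for small $\epsilon$, the family is realized with analytic lengths on a neighbourhood of $f$, and the rational points of this neighbourhood are alignments. Finally, the mass that $p_\theta$ gives to the constant patterns tends to $1$ as $\theta\to\infty$. This proves Theorem \ref{main}.\qed

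\medskip
Even a perfect fit on all the proper subsets does not constrain the ML tree.

\begin{corollary}\label{exact}
Let $n\geq5$, and let $T,T'$ be rooted binary trees on $X$. There are an alignment $f$ and a clock tree of topology $T$, with positive lengths and distribution $p$, such that $f_S=p_S$ for every $S\subsetneq X$, while the ML tree of $X$ is $T'$.
\end{corollary}

\begin{proof}
Fix a large $\theta$ and a hidden $\delta$ on $\Omega^X$ whose score selects $T'$. By openness we may take $\delta$ rational. Give the interior nodes of $T$ strictly increasing heights within $\epsilon$ of the height of the star, and with rational exponentials. Then $p=p_\theta+O(\epsilon)$ is rational. Take $f=p+M\epsilon\delta$, first with $M$ a large integer and then with $\epsilon$ small and rational, and apply Lemma \ref{local}.
\end{proof}

Without the clock we define the ML tree in the same way, using unrooted trees with free lengths.

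\begin{corollary}\label{noclock}
Let $n\geq4$, and choose any unrooted binary tree $T_S$ on every $S\subset X$ with $|S|\geq4$. Under the Jukes--Cantor model without clock, there is an alignment for which every $T_S$ is the ML tree of $S$.

Moreover, fix $\theta$ large enough and draw the columns independently from the star $p_\theta$. Then the probability that this family is realized stays bounded away from zero as the number of columns tends to infinity.
\end{corollary}

\begin{proof}
Let $\CC_T$ now consist of the vectors supported on the splits of $T$ and nonnegative on the nontrivial ones, and let $\CC_T^\circ$ be its relative interior. The proofs of Lemma \ref{local} and Proposition \ref{five} are unchanged. The proposition now holds for $k=4$ too: the form $I(c^0,\cdot)$ used for a fork selects the corresponding quartet, and it is the score of a hidden function by Lemma \ref{four}(i).

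Put $\Delta=\sum_{|S|\geq4}M_{|S|}\tilde\delta_S$, with $M_4,M_5,\dots$ increasing fast enough. Then $\sigma_\theta(\Delta_S)$ selects $T_S$ for every $S$. The same is true throughout a small closed ball $\mathcal B$ around $\Delta$ in the space of functions of sum zero. By Lemma \ref{local}, all the data in $p_\theta+\epsilon\mathcal B$ realize the family when $\epsilon$ is small. Take $\epsilon^{-2}$ equal to the number of columns. By the multinomial central limit theorem, the probability of this set has a positive limit.
\end{proof}

\begin{remark}\label{two}
{\rm Theorem \ref{main} fails for the symmetric two-state model, already for $n=4$. Suppose that the ML tree is $(((1,2),3),4)$. Let $f_i$ and ${\sf a}_i$ be the observed frequency and the model probability of the columns in which only leaf $i$ differs. For any two-state distribution,
\[
\ag_{13}+\ag_{23}-\ag_{14}-\ag_{24}=2(f_4-f_3).
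\]
Applied to the model, this gives ${\sf a}_4>{\sf a}_3$. The patterns $13|24$ and $14|23$ are equally probable, so exchanging leaves $3$ and $4$ multiplies the likelihood by $({\sf a}_4/{\sf a}_3)^{f_3-f_4}$. Hence $f_4>f_3$. Lemma \ref{trip} holds with the same proof, and it follows that $14|3$ and $24|3$ cannot both be ML triplets. Yet both are triplets of the tree $(((1,2),4),3)$, so they occur together with our comb in an admissible family.}
\end{remark}

\section*{Appendix}

We give here the computations used in Lemmas \ref{three} and \ref{four}.

\subsection*{Proof of Lemma \ref{three}(i)}

Let $W\subset E$ be the space of the vectors that change sign under each of the transpositions $(1\,2)$ and $(3\,4)$. It suffices to prove that $K\cap W=0$ for all but finitely many $\theta$.

Indeed, in that case $(1-(i\,i'))(1-(l\,l'))c=0$ for every $c\in K$ and any four distinct leaves. Let $F$ be a set of $j-1$ leaves other than $i,i'$. The difference $c_{F\cup i}-c_{F\cup i'}$ is then unchanged when one element of $F$ is replaced, so it is a number $b_{ii'}$ independent of $F$. Choosing $F$ disjoint from three given leaves shows that $b_{ii'}+b_{i'i''}=b_{ii''}$. Thus $b_{ii'}=b_i-b_{i'}$ with $\sum b_i=0$, and $c_A-\sum_{i\in A}b_i$ is constant on the sets of size $j$.

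\medskip
\noindent{\it Reduction modulo $3$.} As in Hadamard conjugation, identify the nucleotides with the four vectors $\xi\in\{\pm1\}^3$ such that $\xi_1\xi_2\xi_3=1$. Their sum is zero, and two different ones have scalar product $-1$. Let $\delta=\bigotimes\varphi_i$, where each $\varphi_i$ is one of the three coordinate functions. This function is hidden.

Replace $\theta$ by $1+z_i$ at leaf $i$, so that
\[
Z_A=\sum_a\prod_{i\in A}\big(1+z_i\one[\chi_i=a]\big).
\]
Then $s_A$ is a power series in the $z_i$ with coefficients in $\mathbb Z[1/2]$. The coefficient of a monomial that omits $z_i$ does not depend on $\chi_i$, so its pairing with $\delta$ is zero. Hence
\[
\langle\delta,s_A\rangle=(\theta-1)^k\big(\tau_A(\delta)+O(\theta-1)\big),
\]
where $\tau_A(\delta)$ is the pairing of $\delta$ with the coefficient of $z_1\cdots z_k$. We regard $\tau_A$ as a tensor with $3^k$ entries. The left side is rational in $\theta$. So it suffices to prove that $c\mapsto\sum c_A\tau_A$ is injective on $W$, for then some maximal minor is a nonzero rational function. If it is not injective, its kernel contains an integer vector that is nonzero modulo $3$. We show that this is impossible.

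Modulo $3$ and modulo all the $z_i^2$ we have $Z_S^3=1$, and therefore $s_A+1=Z_AZ_BZ_S^2$. Expanding the four factors gives, over $\FF_3$,
\[
\tau_A=\sum_{\xi,\xi',\zeta,\zeta'\in\Omega}u^{\otimes A}\otimes v^{\otimes B},\qquad u=\xi+\zeta+\zeta',\quad v=\xi'+\zeta+\zeta'.
\]
Let $S'=S\setminus\{1,2,3,4\}$. A vector $c\in W$ is supported on the splits that separate $1$ from $2$ and $3$ from $4$. It is determined by the function $g(U)=c_{\{1,3\}\cup U}$ on the subsets of $S'$, and $g(U)=g(S'\setminus U)$. Counting each split from both sides, the equation $\sum c_A\tau_A=0$ becomes
\begin{equation}\label{tensor}
\sum_{\xi,\xi',\zeta,\zeta'}\nn\otimes\nn\otimes\sum_{U\subset S'}g(U)\,u^{\otimes U}\otimes v^{\otimes(S'\setminus U)}=0 .
\end{equation}
Here we have identified $u\otimes v-v\otimes u$, on the leaves $1,2$ and on the leaves $3,4$, with the cross product $\nn=u\times v$. We must deduce that $g=0$ in $\FF_3$.

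There are two kinds of quadruples $(\xi,\xi',\zeta,\zeta')$.
\begin{itemize}
\item[(a)] The quadruple omits a nucleotide $\omega$. Then $\omega\cdot u=\omega\cdot v=-3=0$, so $\nn$ is a multiple of $\omega$.
\item[(b)] Its four entries are different. Then $u=-\xi'$ and $v=-\xi$. The vectors $\xi,\xi'$ agree in exactly one coordinate $l$, and this is the only zero coordinate of $\nn$. There are $8$ such quadruples for each $l$.
\end{itemize}

\noindent{\it First consequence of \eqref{tensor}.} Take the component $\nn_1^2-\nn_2^2$ of $\nn\otimes\nn$. It vanishes in case (a). In case (b) it is $-1,1,0$ for $l=1,2,3$.

Partition $S'$ into sets $Y_1,Y_2,Y_3$, possibly empty, whose sizes have the parity of $k$. Take the $l$-th coordinate at the leaves of $Y_l$. Since $\xi_1\xi_2\xi_3=1$, we obtain
\[
G(Y_1)=G(Y_2),\qquad\text{where}\quad G(Y)=\sum_{U\subset S'}g(U)(-1)^{|U\setminus Y|}.
\]
This holds for any two disjoint sets whose sizes have the parity of $k$. For even $k$, taking $Y_2=\emptyset$ shows that $G$ is constant on the even subsets. For odd $k$, taking $Y_2$ to be a singleton shows that $G$ is constant on the proper odd subsets. On the sets of the other parity $G=0$, because $g(U)=g(S'\setminus U)$.

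The transform $g\mapsto G$ is invertible over $\FF_3$. It sends $\one[U=\emptyset]+\one[U=S']$ to twice the indicator of the sets with the parity of $k$. It sends the constant $1$ to $2^{k-4}\one[Y=S']$. Therefore
\[
g(U)=g_0\big(\one[U=\emptyset]+\one[U=S']\big)+g_1 ,
\]
where we may take $g_1=0$ unless $k$ is odd and $k\geq7$. The inner sum of \eqref{tensor} is now
\[
g_0\big(u^{\otimes S'}+v^{\otimes S'}\big)+g_1(u+v)^{\otimes S'}.
\]

\noindent{\it Second consequence of \eqref{tensor}.} Take the component $\nn_1\nn_2$. In case (a), $\nn=0$ if $\xi=\xi'$ or if two nucleotides are omitted. Otherwise write $\Omega=\{\xi,\xi',\xi'',\omega\}$. The possibilities are
\[
\begin{array}{c|c|c|c|c}
\{\zeta,\zeta'\}&\text{number}&u&v&u+v\\\hline
\xi'',\xi''&1&\xi-\xi''&\xi'-\xi''&-\omega\\
\xi,\xi''&2&\xi''-\xi&-\omega&\xi'-\xi''\\
\xi',\xi''&2&-\omega&\xi''-\xi'&\xi-\xi''
\end{array}
\]
In each row $u$ and $v$ are independent, so $\nn=\pm\omega$ and $\nn_1\nn_2=\omega_1\omega_2$. Fix $\omega$ and sum over the six orderings of $\xi,\xi',\xi''$. Each value of $u$ occurs $3$ or $12$ times, and so does each value of $v$. In the last column $-\omega$ occurs $6$ times. The other values come in opposite pairs, which cancel because $|S'|$ is odd when $g_1\neq0$. Hence case (a) contributes nothing.

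In case (b) only $l=3$ contributes. There $\nn_1\nn_2=-\xi_3$ and $u+v=(0,0,\xi_3)$. We are left with
\[
\sum_{\xi\in\Omega}\xi_3\Big(2(-1)^kg_0\,\xi^{\otimes S'}+g_1\,(0,0,\xi_3)^{\otimes S'}\Big)=0 .
\]
Take the entry $(3)$ if $k=5$. For $k\geq6$, take the entry that starts with $(1,2)$ if $k$ is even, or with $(1,1)$ if $k$ is odd, and continues with $k-6$ threes. This gives $8g_0=0$, so $g_0=0$. For odd $k\geq7$, the entry $(3,\dots,3)$ then gives $4g_1=0$. Thus $g=0$.\qed

\subsection*{Proof of Lemma \ref{three}(ii) and (iii)}

Let $m=\lfloor k/2\rfloor$ and $|A|=j$, with $1\leq j\leq m$. For $k=2m$ take $\delta=(\one_\nA-\one_\nC)^{\otimes S}$. Counting the patterns by the number $\mu$ of leaves that do not carry the winning nucleotide, we find
\begin{equation}\label{even}
\begin{split}
\langle\delta,\pi_A\rangle&=2\sum_{\mu<m}(-1)^\mu\binom{2m-j}{\mu}+(-1)^m\binom{2m-j}{m}\\
&=(-1)^{m+1}\frac{j}{2m-j}\binom{2m-j}{m}.
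\end{split}
\end{equation}

For $k=2m+1$, let $\delta_i$ be the product of $\one_\nA+\one_\nC-2\cdot\one_\nG$ at leaf $i$ and $\one_\nA-\one_\nC$ at the other leaves. Leaf $i$ affects the winner only when the other leaves are tied. In that case its states $\nA,\nC,\nG$ make $\nA$ win with probabilities $1,0,\frac12$. Hence $\langle\delta_i,\pi_A\rangle=0$ for $i\notin A$. For $i\in A$,
\begin{equation}\label{odd}
\langle\delta_i,\pi_A\rangle=2\sum_{\mu\leq m}(-1)^\mu\binom{2m+1-j}{\mu}=2(-1)^m\binom{2m-j}{m}.
\end{equation}
We take $\delta=\sum_i\delta_i$.

In both cases $\delta$ is hidden and symmetric. By \eqref{limit}, $\theta^{-j}\langle\delta,s_A\rangle$ has a nonzero limit whose sign does not depend on $j$.

On a pattern in which exactly one leaf differs, $s_r$ has order $\theta$ and $p_\theta$ has order $1/\theta$. So $I(r,r)$ is at least of order $\theta$, and $\lambda=\langle\delta,s_r\rangle/I(r,r)$ is bounded. Also $I(r,e_A)=O(\theta)$, by \eqref{fisher}. The form $\sigma_\theta(\delta)-\lambda I(r,\cdot)$ is symmetric and vanishes at $r$, hence on every trivial split. For $j\geq2$ and large $\theta$, it has the sign of $\langle\delta,s_A\rangle$ on $e_A$. This form or its opposite proves (ii).

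For odd $k$, (iii) follows from the values of $\langle\delta_i,\pi_A\rangle$ with $j=1$. For even $k\geq6$, take
\[
\delta=(\one_\nA-\one_\nC)^{\otimes(k-2)}\otimes(\one_\nG-\one_\nT)^{\otimes2}.
\]
By \eqref{weights}, it suffices to show that the rational function $\langle\delta,w_{\chi_1}-w_{\chi_k}\rangle$ of $\theta$ is not identically zero. Let $\theta\to0$. The weights become uniform on the least frequent nucleotides, so only the patterns containing all four nucleotides contribute. In these the last two leaves carry $\nG$ and $\nT$ in some order, which gives a factor $-2$. We find
\[
\langle\delta,w_{\chi_1}\rangle\to-2\Big(-\frac23\Big)=\frac43,
\]
\[
\langle\delta,w_{\chi_k}\rangle\to-2\Big(\frac12\sum_{\mu=2}^{k-4}(-1)^\mu\binom{k-2}{\mu}-\frac{2(k-2)}3\Big)=-\frac{2(k-5)}3 .
\]
These limits are different.\qed

\subsection*{Proof of Lemma \ref{four}(i) and (iii)}

For (i), take $(\one_\nA-\one_\nC)^{\otimes S}$ and, for each of the three nontrivial splits $A|B$, the function $(\one_\nA-\one_\nC)^{\otimes A}\otimes(\one_\nG-\one_\nT)^{\otimes B}$. The $s_i$ are invariant under the permutations of $\Omega$, so each of these functions gives the same score to the four trivial splits. By \eqref{even} and a direct count, their pairings with $\pi_1,\pi_{12},\pi_{13},\pi_{14}$ are the rows of
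\[
-\begin{pmatrix}1&1&1&1\\1&2&0&0\\1&0&2&0\\1&0&0&2\end{pmatrix}.
\]
The determinant is $-4$, and (i) follows from \eqref{limit}.

For (iii), put $H_1=\theta(\theta-1)/(\theta^2-\theta+2)$ and $H_2=\theta(\theta-1)/(\theta+1)^2$. The patterns on which $s_1\neq s_2$ are the following.
\[
\begin{array}{c|cccccc}
\chi_1\chi_2\chi_3\chi_4&baaa&abaa&baac&baca&abac&abca\\\hline
\text{number}&12&12&24&24&24&24\\
(s_1-s_2)/\gamma&H_1&-H_1&H_2&H_2&-H_2&-H_2\\
256\,\tilde D_{23}&3&-1&3&-1&-1&-1\\
256\,\tilde D_{234}&6&-2&-2&-2&2&2
\end{array}
\]
Hence $\alpha=\frac{3\gamma}{16}(H_1+2H_2)$ and $\beta=\frac{3\gamma}8(H_1-2H_2)$. The quotient $H=H_1/H_2=(\theta+1)^2/(\theta^2-\theta+2)$ equals $2$ at $\theta=3$, and its derivative has the sign of $5-3\theta$. So for $\theta>3$ we have $\beta<0$, and $\rho=(H+2)/(2H-4)$ has nonzero derivative.\qed

\end{document}
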